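# A BLOCKWISE PONTRYAGIN PRINCIPLE WITH EXPLICIT DEFECT FOR THE DISCRETE CLASSICAL OPTIMAL CONTROL PROBLEM OF A SEMILINEAR PARABOLIC EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper treats a semilinear parabolic control problem with finitely many integral constraints, discretized by linear finite elements, the θ-method with $\theta\ge1/2$, and blockwise constant classical controls. Discrete optimal controls are shown to minimize the Hamiltonian itself, up to a defect whose mean tends to zero with the block volume $\nu=\tau h^d$, even for a fixed small time step $\tau$. We assume that the derivatives of the data in the state are Lipschitz and that the discrete state and adjoints are uniformly bounded. The latter is verified for regular data on convex domains with $d\le3$ and quasi-uniform meshes. No convexity, differentiability in the control, constraint qualification or mesh coupling is needed. The control set is compact. If it is path connected, equality constraints may be exact; otherwise a tolerance of order $\nu$ suffices. The defect is estimated on every set of blocks. Mesh-dependent examples with uniformly bounded data show that the estimate is sharp when $d\le3$ and $h^2\le\tau\le h^{2d/(d+2)}$.

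**Introduction:** Discretizations of constrained semilinear parabolic control problems have been studied with both classical and relaxed controls ([1]–[4]). For classical controls, Chryssoverghi and Al-Hawasy [1, Theorem 4.1] obtain a blockwise minimum principle when the control set is convex and the data are differentiable in the control. That principle concerns only the linearized Hamiltonian, and the limits of discrete extremals in [2] are accordingly only shown to be weakly extremal. In [3] and [4], nonconvex problems are handled by passing to discrete relaxed controls.

The closest results for nonconvex classical controls are the approximate maximum principles of Mordukhovich [5] and of Mordukhovich and Shvartsman [6], [7] for ordinary differential equations. There the error vanishes with the time step, and equality constraints are relaxed by tolerances that are large compared with that step. For a linear elliptic equation, Wachsmuth [8] drives the defect in Pontryagin's principle to zero along the iterates of an algorithm.

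For a parabolic equation we show that the relevant small parameter is the volume $\nu$ of one space-time block. Under the hypotheses of Theorem 4.1, summarized in the abstract, there is one normalized multiplier for which the defect $\delta$ in Pontryagin's principle satisfies
$$\frac1{|E|}\int_E\delta\le C\Big(\omega+\frac{\nu}{|E|}+\nu^{1/2}|E|^{-d/(2d+4)}\Big)$$
for every union $E$ of blocks. Here $\omega\le C\nu^{2/(d+2)}$ is explicit and bounds the effect of one block on its own state. On quasi-uniform meshes it follows that the defect exceeds a given $\varepsilon\ge C\nu^{2/(d+4)}$ on at most $C/\varepsilon$ blocks, however fine the mesh is. The multipliers of [1] need not have this property (Remark 5.2). Our hypotheses on the dependence on the state are stronger than those of [1].

First we describe the problem and prove a stability estimate in a discrete norm with half a time derivative. Norms of this kind were used for the Crank–Nicolson scheme in [9], [10]. Then we round mixtures of control variations, in the spirit of the duality gap estimates in [11], [12]. The rounding adapts the cube method of Deville and Tillé [13], with a variance bound of the type used by Bansal [14]. The Steinitz lemma [15] and the classical fixed point argument for multiplier rules [16] restore the constraints exactly. We also obtain a principle on every block for slightly shifted constraints, and a quantitative form of Arrow's sufficient condition [17]. Finally we prove the lower bounds.

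## 1. Description of the Continuous Problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, $Q=\Omega\times(0,T)$ and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Let $a(y,v)=\sum_{i,j}\int_\Omega a_{ij}(x)\partial_jy\,\partial_iv\,dx$, with bounded, symmetric, uniformly elliptic coefficients. The *state equation* is
$$\langle y_t,v\rangle+a(y,v)=(f(\cdot,t,y,u),v)\quad\forall v\in V,\qquad y(0)=y^0\in V.$$
Controls take values in a compact metric space $U$. One minimizes $\int_Qg_0(x,t,y,u)$ subject to
$$\Big(\int_Qg_l(x,t,y,u)\Big)_{l=1}^m\in K,$$
where $K\subset\mathbb R^m$ is closed and convex and $m\ge0$. We assume throughout:

**(A1)** For each $t$, the functions $f,g_0,\dots,g_m$ are measurable in $x$, continuous in $(y,w)\in\mathbb R\times U$ and $C^1$ in $y$, with
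$$|f(x,t,0,w)|+|g_l(x,t,0,w)|+|f_y|\le L,\qquad |g_{ly}|\le L(1+|y|).$$

## 2. Discretization and Stability of the Discrete Problem

Let $\{S_i\}$ be a triangulation of $\Omega$, and let $V_h\subset V$ consist of the continuous piecewise affine functions. Let $\theta\in[1/2,1]$, $\tau=T/N$ with $\tau L\le1/2$, and $I_j=(j\tau,(j+1)\tau)$. The *blocks* are the sets $b=S_i\times I_j$. Put
$$h=\max_i|S_i|^{1/d},\qquad\nu=\tau h^d.$$
The set $W$ of *discrete controls* consists of the functions with a constant value $u_b\in U$ on each block.

A sequence $(F_j)_{j=0}^{N-1}$ in $L^2(\Omega)$ is identified with a step function on $Q$. On $I_j$ the data are always evaluated at the time $(j+\theta)\tau$, and we omit the arguments $x,t$. Consider the scheme
$$\tau^{-1}(e_{j+1}-e_j,v)+a(\bar e_j,v)=(F_j,v)\quad\forall v\in V_h,\qquad\bar e_j=\theta e_{j+1}+(1-\theta)e_j,\tag{1}$$
with $e_j\in V_h$. The *discrete state* $y$ of $u\in W$ solves (1) with $F=f(\bar y,u)$, starting from the $H^1$-projection $y_0$ of $y^0$. Set
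$$G_l(u)=\int_Qg_l(\bar y,u),\qquad\mathbf G=(G_1,\dots,G_m),\qquad G=(G_0,\mathbf G).$$
The ***discrete problem*** is to minimize $G_0$ over the *admissible* controls, that is, those $u\in W$ with $\mathbf G(u)\in K$. The set $K$ may depend on the mesh. The two problems of [1] correspond to $K=[-\varepsilon_1,\varepsilon_1]\times(-\infty,\varepsilon_2]$ and $K=\{\eta_1\}\times(-\infty,\varepsilon_2]$.

Positive constants $c,C$ depend only on $\Omega,T,a,y^0,m,\operatorname{diam}U$ and the constants in the hypotheses in force. They do not depend on $h,\tau,\theta,K$ or the control.

Define $\mathsf A:V_h\to V_h$ by $(\mathsf Av,v')=a(v,v')$, and let $\mathsf P$ be the $L^2$-projection onto $V_h$. With $\mathsf J=(I+\theta\tau\mathsf A)^{-1}$ and $\mathsf R=(I-(1-\theta)\tau\mathsf A)\mathsf J$, the scheme reads
$$e_{j+1}=\mathsf Re_j+\tau\mathsf{JP}F_j,\qquad\bar e_j=\mathsf J(e_j+\theta\tau\mathsf PF_j).\tag{2}$$
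Since $\|\mathsf J\|\le1$ and $\|\mathsf R\|<1$, the discrete Gronwall inequality gives
$$\|F_j\|\le L\|\bar e_j\|+\gamma_j\ \ \forall j\quad\Longrightarrow\quad\max_j\|e_j\|\le C\Big(\|e_0\|+\tau\sum_j\gamma_j\Big).\tag{3}$$

**Theorem 2.1** (cf. [1]): Each $u\in W$ has a unique discrete state. It depends continuously on $u$, and $\max_j\|y_j\|\le C$.

**Proof:** By (2), $\bar y_j$ is the fixed point of a contraction with constant $\theta\tau L\le1/2$. The bound follows from (3). For continuity, apply (3) to the difference of the states of $\tilde u$ and $u$, with $\gamma_j=\|f(\bar y_j,\tilde u_j)-f(\bar y_j,u_j)\|$, and use dominated convergence. ∎

Let $X$ be the space of square summable sequences $(\phi_j)_{j\in\mathbb Z}$ in $V$, with the norm
$$\|\phi\|_X^2=\tau\sum_j\|\nabla\phi_j\|^2+\sum_{k\ge1}\frac4{\pi(4k^2-1)}\sum_j\|\phi_{j+k}-\phi_j\|^2.$$
Put $\hat\phi(\xi)=\sum_j\phi_je^{-ij\xi}$. The Fourier series of $|\sin(\xi/2)|$ gives
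$$\|\phi\|_X^2=\frac\tau{2\pi}\int_{-\pi}^\pi\Big(\|\nabla\hat\phi\|^2+\frac{|e^{i\xi}-1|}\tau\|\hat\phi\|^2\Big)d\xi.\tag{4}$$
For a step function $F$, define the Hilbert norm $\|F\|_*=\sup\{\int_QF\phi:\|\phi\|_X\le1\}$. Poincaré's inequality and the inequality $\||\phi|\|_X\le\|\phi\|_X$ give
$$\|F\|_*\le C\|F\|_Q,\qquad |F|\le F'\ \Longrightarrow\ \|F\|_*\le\|F'\|_*.\tag{5}$$

**Lemma 2.1 (Stability):** Let $e$ solve (1) with $e_0=0$ and source $F+\tilde F$, where $|\tilde F|\le L|\bar e|$. Then, for every step function $F'$,
$$\Big|\int_QF'\bar e\Big|\le C\|F'\|_*\|F\|_*,\qquad\|\bar e\|_Q\le C\|F\|_*.$$

**Proof:** The second bound follows from the first, with $F'=\bar e$, and (5).

Suppose first that $\tilde F=0$. Extend $F$ by zero, put $e_j=0$ for $j<0$, and continue (1) for $j\ge N$. As $\|\mathsf R\|<1$, we have $\bar e\in X$. For $|\xi|<\pi$, the transform $\psi$ of $\bar e$ satisfies
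$$\sigma\|\psi\|^2+a(\psi,\psi)=(\hat F,\psi),\qquad\sigma=\frac{e^{i\xi}-1}{\tau(\theta e^{i\xi}+1-\theta)},$$
where the forms are extended sesquilinearly. The real part of $\sigma$ has the sign of $(2\theta-1)(1-\cos\xi)\ge0$, and $|\sigma|\ge|e^{i\xi}-1|/\tau$. Hence
$$\sqrt2\,|(\hat F,\psi)|\ge\tau^{-1}|e^{i\xi}-1|\,\|\psi\|^2+a(\psi,\psi).$$
Multiply $\psi(\xi)$ by a scalar of modulus one that makes $(\hat F,\psi)$ nonnegative. Let $\phi$ be the real part of the sequence having this new transform. By (4), $\|\phi\|_X\le\|\bar e\|_X$ and $c\|\bar e\|_X^2\le\int_QF\phi$. Thus $\|\bar e\|_X\le C\|F\|_*$, which proves this case.

In general, let $e^1$ be the solution with source $F$ and zero initial value. Applying (3) to $e-e^1$ with $\gamma_j=L\|\bar e^1_j\|$ gives $\|\bar e\|_Q\le C\|\bar e^1\|_Q\le C\|F\|_*$. Therefore $\|\tilde F\|_*\le C\|F\|_*$, and the first case applies to $F+\tilde F$. ∎

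Define
$$\omega=\tau\int_0^1r^{d-1}\log\Big(1+\frac{h^2}{\tau r^2}\Big)dr.$$
If $\tau\le h^2$, then $\omega\asymp\tau\log(1+h^2/\tau)$. If $\tau\ge h^2$, splitting the integral at $r=h/\sqrt\tau$ gives
$$\omega\asymp h\sqrt\tau\quad(d=1),\qquad\omega\asymp h^2\log(1+\tau/h^2)\quad(d=2),\qquad\omega\asymp h^2\quad(d\ge3).$$
In all cases,
$$c\,\nu\,(h+\sqrt\tau)^{-d}\le\omega\le C\nu^{2/(d+2)}.\tag{6}$$
For the lower bound, integrate only over $r\le\min(1,h/\sqrt\tau)$. For the upper bound, use $\log(1+s)\le Cs^{d/(d+2)}$.

**Lemma 2.2:** For every union $E$ of blocks and every block $b$,
$$\|1_E\|_*^2\le C|E|^{1+2/(d+2)},\qquad\|1_b\|_*^2\le C\omega|b|.$$

**Proof:** Extend all functions by zero outside $\Omega$. For $\zeta\in\mathbb R^d$ and $|s|\le\pi/\tau$, put $\mathcal FF(\zeta,s)=\tau\sum_j\int F_je^{-i(x\cdot\zeta+j\tau s)}dx$. By (4), Plancherel's theorem and the Cauchy–Schwarz inequality,
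$$\|F\|_*^2\le C\iint\frac{|\mathcal FF|^2}{|\zeta|^2+|s|}\,d\zeta\,ds.$$
For $F=1_E$, split the integral at $|\zeta|^2+|s|=\rho$. Use $|\mathcal F1_E|\le|E|$ below this level and Plancherel's theorem above it. This gives $C(|E|^2\rho^{d/2}+|E|/\rho)$, and we take $\rho=|E|^{-2/(d+2)}$.

For $b=S\times I_j$ we have $|\mathcal F1_b|=\tau|\widehat{1_S}(\zeta)|$, where the hat now denotes the spatial transform. Integration in $s$ gives
$$\|1_b\|_*^2\le C\tau^2\int|\widehat{1_S}|^2\log\Big(1+\frac1{\tau|\zeta|^2}\Big)d\zeta.$$
For $|\zeta|\le1/h$, use $|\widehat{1_S}|^2\le|S|h^d$. For $|\zeta|>1/h$, use Plancherel's theorem and the monotonicity of the logarithm. Each part of the integral is at most $C|S|\omega/\tau$. ∎

The following regularity hypothesis is used only to obtain maximum norm bounds.

**(R)** $d\le3$, $\Omega$ is convex, the $a_{ij}$ are Lipschitz, $y^0\in H^2(\Omega)\cap V$, and the triangulations are quasi-uniform.

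**Lemma 2.3:** Under (R), a solution of (1) with $e_0=0$ or $e_0=y_0$ satisfies $\|\bar e\|_{L^\infty(Q)}\le C(1+\max_j\|F_j\|)$.

**Proof:** We use the standard elliptic finite element estimates [18]. Given $v\in V_h$, let $w\in V$ solve $a(w,\cdot)=(\mathsf Av,\cdot)$. Then $v$ is the Ritz projection of $w$, so $\|w\|_{H^2}\le C\|\mathsf Av\|$ and $\|w-v\|\le Ch^2\|\mathsf Av\|\le C\|v\|$. Nodal interpolation, the inverse inequality and the Gagliardo–Nirenberg inequality give
$$\|v\|_\infty\le\|w\|_\infty+Ch^{2-d/2}\|\mathsf Av\|\le C\|v\|^{1-d/4}\|\mathsf Av\|^{d/4}.\tag{7}$$
Also $\|\mathsf Ay_0\|\le C$, because $|a(y_0,v)|\le|a(y^0,v)|+Ch\|\nabla v\|\le C\|v\|$. By (2),
$$\bar e_j=\mathsf{JR}^je_0+\theta\tau\mathsf{JP}F_j+\tau\sum_{k=1}^j\mathsf J^2\mathsf R^{k-1}\mathsf PF_{j-k}.$$
Let $s$ be an eigenvalue of $\tau\mathsf A$, and $r$ the modulus of the corresponding eigenvalue of $\mathsf R$. Since $\theta\ge1/2$, we have $s(1+\theta s)^{-2}\le(1-r^2)/2\le1-r$. Moreover $(1-r)r^{k-1}\le1/k$. Hence $\|\mathsf{AJ}^2\mathsf R^{k-1}\|\le1/(k\tau)$, and also $\|\mathsf{AJ}\|\le2/\tau$. Apply (7) to each term and use $\tau\sum_{k\le N}(k\tau)^{-d/4}\le C$. ∎

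## 3. Existence of Discrete Optimal Controls

**Theorem 3.1** (cf. [1]): The map $G$ is continuous on $W$, and $|G|\le C$. If an admissible control exists, then an optimal control exists.

**Proof:** The first statement follows from (A1) and Theorem 2.1. The admissible controls therefore form a closed subset of $W$, which is a finite power of the compact space $U$. ∎

## 4. Necessary and Sufficient Conditions for Discrete Optimality

From now on we also assume:

**(A2)** The functions $f_y$ and $g_{ly}$ are $L$-Lipschitz in $y$.

Fix $u\in W$, with state $y$. For $l=0,\dots,m$, the *discrete adjoint* $z=z^l$ is defined as in [1], by $z_N=0$ and
$$\tau^{-1}(z_j-z_{j+1},v)+a(v,\bar z_j)=(\bar z_jf_y(\bar y_j,u_j)+g_{ly}(\bar y_j,u_j),v)\quad\forall v\in V_h,\tag{8}$$
where $z_j\in V_h$ and $\bar z_j=\theta z_j+(1-\theta)z_{j+1}$. This is (1) run backwards. As in Theorem 2.1, it has a unique solution, with $\|z_j\|\le C$. We assume that the control under consideration satisfies:

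**(A3)** $|\bar y|\le M$ and $|\bar z^l|\le M$ on $Q$, for $l=0,\dots,m$.

Under (R), Lemma 2.3 shows that (A3) holds for all controls, with $M$ independent of $h,\tau,\theta$.

The *Hamiltonian* $H=(H_0,\dots,H_m)$ and its block means are
$$H_l(y,w)=\bar z^lf(y,w)+g_l(y,w),\qquad H^b(w)=\frac1{|b|}\int_bH(\bar y,w).$$
For a multiplier $\lambda\in\mathbb R^{m+1}$, the *defect* is the blockwise constant function
$$\delta_b=\lambda\cdot H^b(u_b)-\min_{w\in U}\lambda\cdot H^b(w)\ge0.$$
The exact Pontryagin principle would say that $\delta=0$. Put $\Delta_b(w)=|b|(H^b(w)-H^b(u_b))$.

**Lemma 4.1:** If $\tilde u\in W$ equals $u$ outside a union $E$ of blocks, then
$$|\Delta_b(w)|\le C|b|,\qquad\Big|G(\tilde u)-G(u)-\sum_b\Delta_b(\tilde u_b)\Big|\le C\|1_E\|_*^2.\tag{9}$$

**Proof:** The first bound follows from (A1) and (A3).

Let $y+e$ be the state of $\tilde u$. Then $e$ is as in Lemma 2.1, with $F=f(\bar y,\tilde u)-f(\bar y,u)$ and $|F|\le C1_E$. Test its equation with $\bar z_j$, test (8) with $\bar e_j$, and sum over $j$, using
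$$(e_{j+1}-e_j,\bar z_j)+(z_{j+1}-z_j,\bar e_j)=(e_{j+1},z_{j+1})-(e_j,z_j).\tag{10}$$
Since $e_0=z_N=0$, we get $\int_Q\bar z^l[f(\bar y+\bar e,\tilde u)-f(\bar y,u)]=\int_QH_{ly}(\bar y,u)\bar e$. Therefore
$$G(\tilde u)-G(u)=\int_Q\big[H(\bar y+\bar e,\tilde u)-H(\bar y,u)-H_y(\bar y,u)\bar e\big].\tag{11}$$
The remainder in (9) thus equals
$$\int_Q\big[H(\bar y+\bar e,\tilde u)-H(\bar y,\tilde u)-H_y(\bar y,\tilde u)\bar e\big]+\int_QF'\bar e,$$
where $F'=H_y(\bar y,\tilde u)-H_y(\bar y,u)$ satisfies $|F'|\le C1_E$. By (A2) and Lemma 2.1, the remainder is at most $C\|F\|_*(\|F\|_*+\|F'\|_*)$. Now use (5). ∎

With the constant $C$ of (9), put $\beta=C\nu$ and $q(p)=C\|p\|_*^2$. For blockwise constant $p$ with values in $[0,1]$, define the convex function
$$\mathcal E(p)=q(p)+\sum_bp_b\,q(1_b),$$
and let
$$\mathcal R=\Big\{\sum_bp_b\xi_b:\ 0\le p\le1,\ \mathcal E(p)\le\beta,\ \xi_b\in\operatorname{conv}\Delta_b(U)\Big\}\subset\mathbb R^{m+1}.$$
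This set is convex and contains $0$. Put $n=2m+2$. The next lemma realizes combinations of its points by classical controls, with an error of the size of a bounded number of blocks.

**Lemma 4.2:** For any $r_1,\dots,r_n\in\mathcal R$ there is a map $\alpha\mapsto u^\alpha$ from $[0,1]^n$ to $W$ such that
$$\Big|G(u^\alpha)-G(u)-\frac1n\sum_i\alpha_ir_i\Big|\le C_1\beta,$$
where $C_1$ depends only on $m$. If $U$ is path connected, the map can be chosen continuous.

**Proof:** *Rounding.* Let $p^i$ be the weight in a representation of $r_i$. There are a finite set $U_0\subset U$ and numbers $\pi_{b,i,w}\ge0$ with $\sum_w\pi_{b,i,w}=p_b^i/n$ and
$$\sum_b\sum_{w\in U_0}\pi_{b,i,w}\Delta_b(w)=r_i/n,\qquad i=1,\dots,n.\tag{12}$$
These are $\mu=n(m+1)$ linear equations. Each vector $\pi_b=(\pi_{b,i,w})_{i,w}$ lies in the simplex of nonnegative vectors with sum at most one. Denote that sum by $p_b$. Initially $p=p^0:=\frac1n\sum_ip^i$, and $\mathcal E(p^0)\le\beta$.

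Suppose more than $\mu$ of the $\pi_b$ are not vertices, and select $\mu+1$ of them. The product of the smallest faces containing them has dimension at least $\mu+1$. It therefore contains a maximal segment on which (12) holds, with the current point in its interior. Move randomly to one of the two endpoints, with probabilities that make the mean displacement zero. The sum of the dimensions of the smallest faces decreases. After a bounded number of steps we reach $\pi^*$, which satisfies (12) and has at most $\mu$ nonvertex components. Let $p^*$ be its weight.

During this process $p$ is a martingale. Each increment $\eta$ is supported on at most $\mu+1$ blocks, so $q(\eta)\le(\mu+1)\sum_b\eta_b^2q(1_b)$. Martingale increments are orthogonal, and $\operatorname{Var}p_b^*\le\mathbb Ep_b^*=p_b^0$. Hence
$$\mathbb E\,q(p^*)\le q(p^0)+(\mu+1)\sum_bp_b^0q(1_b)\le(\mu+1)\beta.$$
Fix an outcome with $q(p^*)\le(\mu+1)\beta$. Let $E_i$ consist of the blocks for which $\pi^*_{b,i,w}=1$ for some $w=:w_b$. The sets $E_i$ are disjoint, and (5) and (12) give
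$$q(1_{\cup E_i})\le(\mu+1)\beta,\qquad\Big|\sum_{b\subset E_i}\Delta_b(w_b)-r_i/n\Big|\le\mu\beta.\tag{13}$$

*Ordering.* The Steinitz lemma [15] states that finitely many vectors of norm at most one in $\mathbb R^{m+1}$, with sum zero, can be ordered so that all partial sums have norm at most $m+1$. For each nonempty $E_i$, apply it to the vectors $\Delta_b(w_b)$ minus their mean, which have norm at most $2\beta$. This orders the blocks of $E_i$ as $b_1,\dots,b_{k_i}$ so that
$$\Big|\sum_{j\le k}\Delta_{b_j}(w_{b_j})-\frac k{k_i}\sum_{b\subset E_i}\Delta_b(w_b)\Big|\le2(m+1)\beta,\qquad0\le k\le k_i.$$
Choose $\gamma_b:\mathbb R\to U$ equal to $u_b$ on $(-\infty,0]$ and to $w_b$ on $[1,\infty)$, and continuous if $U$ is path connected. On the $j$-th block of $E_i$ set $u^\alpha=\gamma_{b_j}(\alpha_ik_i-j+1)$. Elsewhere set $u^\alpha=u$.

The first $\lfloor\alpha_ik_i\rfloor$ blocks of $E_i$ then carry the values $w_b$, and at most one further block of $E_i$ is changed. So $\sum_{b\subset E_i}\Delta_b(u_b^\alpha)$ is within $(2m+4+\mu)\beta$ of $\alpha_ir_i/n$. By (13), the remainder in (9) is at most $(\mu+1)\beta$ for every $\alpha$. ∎

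**Theorem 4.1 (Necessary Conditions for Optimality):** Assume (A1) and (A2), and let $u$ be an optimal control satisfying (A3). There are constants $C_*,C$ with the following property. Suppose that either

(i) $U$ is path connected, or

(ii) $K$ is a product of closed intervals, possibly unbounded, each of length at least $C_*\nu$.

Then there is $\lambda\in\mathbb R^{m+1}$, with $|\lambda|=1$ and $\lambda_0\ge0$, such that
$$\sum_{l=1}^m\lambda_l(\kappa_l-G_l(u))\le C\nu\qquad\forall\kappa\in K,\tag{14}$$
and, for every nonempty union $E$ of blocks,
$$\frac1{|E|}\int_E\delta\le C\Big(\omega+\frac\nu{|E|}+\nu^{1/2}|E|^{-d/(2d+4)}\Big).\tag{15}$$

**Proof:** Let $\mathcal T=(-\infty,0]\times(K-\mathbf G(u))$, a convex set containing $0$. By optimality, no vector $G(\tilde u)-G(u)$ lies in $\mathcal T$ and has a negative zeroth coordinate. Put $\Lambda=2n(C_1+1)$. We claim that $\mathcal R-\mathcal T$ does not contain the closed ball of radius $\Lambda\beta$ about $0$. Suppose that it does.

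*Case (i).* Let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis, and write $\pm\Lambda\beta\mathbf e_l=r_{l,\pm}-t_{l,\pm}$ with $r_{l,\pm}\in\mathcal R$ and $t_{l,\pm}\in\mathcal T$. Apply Lemma 4.2 to these $n$ points $r_{l,\pm}$. For $\xi\in\mathbb R^{m+1}$ with $|\xi|\le1$, put
$$\alpha_{l,\pm}=\max(\pm\xi_l,0),\qquad t(\xi)=\frac1n\sum\alpha_{l,\pm}t_{l,\pm}\in\mathcal T,\qquad\Phi(\xi)=G(u^\alpha)-G(u)-t(\xi).$$
Then $\Phi$ is continuous and $|\Phi(\xi)-\Lambda\beta\xi/n|\le C_1\beta$. Thus
$$\xi\mapsto\xi-\frac n{\Lambda\beta}\big(\Phi(\xi)+\beta\mathbf e_0\big)$$
maps the unit ball into itself. By Brouwer's theorem it has a fixed point. There $G(u^\alpha)-G(u)=t(\xi)-\beta\mathbf e_0$, which contradicts optimality.

*Case (ii).* Define $C_*$ by $C_*\nu=4C_1\beta$. Each factor of $\mathcal T$ contains $0$ and has length at least $4C_1\beta$. So there is $\zeta$, with $\zeta_0=-3C_1\beta$ and $|\zeta_l|\le2C_1\beta$ for $l\ge1$, such that
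$$\zeta+[-2C_1\beta,2C_1\beta]^{m+1}\subset\mathcal T.$$
As $|\zeta|\le\Lambda\beta$, we can write $\zeta=r-t$ with $r\in\mathcal R$ and $t\in\mathcal T$. Lemma 4.2, with all $r_i=r$ and $\alpha_i=1/2$, gives
$$G(u^\alpha)-G(u)=\tfrac12t+\tfrac12(\zeta+2\epsilon),\qquad|\epsilon|\le C_1\beta.$$
This vector lies in $\mathcal T$ and has a negative zeroth coordinate, again a contradiction.

The claim is proved. Separate a missing point of the ball from the convex set $\mathcal R-\mathcal T$. We obtain a unit vector $\lambda$ with
$$\lambda\cdot(r-t)\ge-\Lambda\beta\qquad\forall r\in\mathcal R,\ t\in\mathcal T.$$
Taking $r=0$ gives $\lambda_0\ge0$ and (14). Taking $t=0$ and $\xi_b=\Delta_b(w_b)$, where $w_b$ minimizes $\lambda\cdot H^b$, gives
$$\int_Qp\,\delta\le\Lambda\beta\qquad\text{whenever }0\le p\le1,\ \mathcal E(p)\le\beta.\tag{16}$$
By Lemma 2.2, $\mathcal E(s1_E)\le C(s^2|E|^{(d+4)/(d+2)}+s\omega|E|)$. Hence (16) applies to $p=s1_E$ with
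$$s=c\min\Big\{1,\ \frac\nu{\omega|E|},\ \nu^{1/2}|E|^{-(d+4)/(2d+4)}\Big\}.$$
Division by $s|E|$ gives (15). ∎

For a separate constraint $G_l\le\varepsilon_l$, (14) yields $\lambda_l\ge0$ and $\lambda_l(\varepsilon_l-G_l(u))\le C\nu$.

**Corollary 4.1:** In Theorem 4.1,
$$\int_Q\delta\le C(\omega+\sqrt\nu),\tag{17}$$
and the right side is at most $C\sqrt\nu$ if $d\le2$. Moreover, there is a constant $C_2$ such that $|\{\delta>\varepsilon\}|\le C\nu/\varepsilon$ for all $\varepsilon\ge C_2\nu^{2/(d+4)}$. On quasi-uniform meshes this set has at most $C/\varepsilon$ blocks.

**Proof:** For the first statement take $E=Q$ and use (6). Next let $E=\{\delta>\varepsilon\}$ be nonempty. If $|E|\ge\nu^{(d+2)/(d+4)}$, the right side of (15) is at most $C\nu^{2/(d+4)}$, which is impossible for large $C_2$. Otherwise $\nu/|E|$ dominates the other two terms up to a constant, so $\varepsilon|E|\le C\nu$. ∎

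**Remark 4.1:** In case (i), (A2) may be replaced by a concave modulus of continuity $\varpi(s)\ge s$ for $f_y$ and $g_{ly}$ in $y$ on $|y|\le M+1$, uniform in $(x,t,w)$. Put $\rho=\omega+\sqrt\nu$. The Taylor term in Lemma 4.1 is then pointwise at most $C\varpi(\rho)(\rho+\bar e^2/\rho)$. So the remainder in (9) is at most $\beta+q(1_E)$, now with $\beta=C\rho\varpi(\rho)$ and $q=C\rho^{-1}\varpi(\rho)\|\cdot\|_*^2$. The proof of (16) is unchanged, except that $C_1$ increases by one. Taking $p=c\rho$ gives $\int_Q\delta\le C\varpi(\rho)$, and (14) holds with $\beta$ in place of $\nu$.

Exceptional blocks cannot be avoided in general (Remark 5.2). A standard quadratic penalty shows that they disappear after a small shift of the constraints.

**Theorem 4.2:** Assume (A1), (A2) and the existence of an admissible control. Suppose that $f,f_y,g_l,g_{ly}$ are $L$-Lipschitz in $w$ for $|y|\le M$. Then there is $\eta\in\mathbb R^m$, with $|\eta|\le C(h+\sqrt\tau)^{d/2}$, such that the problem with constraint set $K+\eta$ has optimal controls. Each of them that satisfies (A3) has a unit multiplier $\lambda$ with $\lambda_0>0$,
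$$\sum_{l=1}^m\lambda_l(\kappa_l-G_l(u))\le0\qquad\forall\kappa\in K+\eta,$$
and
$$\lambda\cdot H^b(u_b)\le\lambda\cdot H^b(w)+C\omega\operatorname{dist}(w,u_b)^2\qquad\text{for all }b\text{ and all }w\in U.\tag{18}$$
For $m=0$ there is no shift.

**Proof:** Put $\gamma=\omega/\nu$. Minimize $G_0(u)+\gamma|\eta|^2$ over the pairs $(u,\eta)$ with $\mathbf G(u)\in K+\eta$, and fix $\eta$ from a minimizing pair. By Theorem 3.1, such a pair exists and $\gamma|\eta|^2\le C$. Now (6) gives the bound on $\eta$.

If $u$ is any optimal control for $K+\eta$, then $(u,\eta)$ is a minimizing pair. For $\tilde u\in W$ and $\kappa\in K+\eta$, comparison with $(\tilde u,\eta+\mathbf G(\tilde u)-\kappa)$ gives
$$0\le G_0(\tilde u)-G_0(u)+2\gamma\eta\cdot(\mathbf G(\tilde u)-\kappa)+\gamma|\mathbf G(\tilde u)-\kappa|^2.$$
Let $\lambda$ be the normalization of $(1,2\gamma\eta)$. Taking $\tilde u=u$ and letting $\kappa\to\mathbf G(u)$ along a segment gives the condition on $K+\eta$. Taking $\kappa=\mathbf G(u)$ gives
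$$0\le\lambda\cdot(G(\tilde u)-G(u))+\gamma|G(\tilde u)-G(u)|^2.$$
Let $\tilde u$ equal $w$ on $b$ and $u$ elsewhere, and put $\varrho=\operatorname{dist}(w,u_b)$. In the proof of Lemma 4.1 we now have $|F|,|F'|\le C\varrho1_b$, so the remainder is at most $C\varrho^2\omega|b|$. Also $|\Delta_b(w)|\le C\varrho|b|$. Since $\gamma|b|\le\omega$, (18) follows. ∎

If $U$ is an interval and $H^b$ is differentiable, (18) implies the linearized principle of [1] exactly, with the same multiplier. It also gives $\delta_b=0$ on every block where $\lambda\cdot H^b(w)\ge\lambda\cdot H^b(w^*)+c_b\operatorname{dist}(w,w^*)^2$ on $U$ for some $w^*$ and some $c_b>C\omega$.

**Theorem 4.3 (Sufficient Conditions for Near Optimality):** Assume (A1) and (A2). Let $u$ be admissible and satisfy (A3). Let $|\lambda|=1$ and $\lambda_0>0$, and let (14) hold with a number $\epsilon\ge0$ on the right. Put $D=\int_Q\delta$. If
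$$\Psi(\phi)=\sum_b\min_{w\in U}\int_b\lambda\cdot H(\phi,w)$$
is convex on $L^2(Q)$, then every admissible $\tilde u$ satisfies $\lambda_0(G_0(u)-G_0(\tilde u))\le\epsilon+D+C\sqrt D$.

**Proof:** With $e$ as in (11), put $\ell=\int_Q\lambda\cdot H_y(\bar y,u)\bar e$. We have $\Psi(\bar y)=\int_Q\lambda\cdot H(\bar y,u)-D$. By (A2), $\Psi(\bar y-s\bar e)\le\Psi(\bar y)+D-s\ell+Cs^2$ for $s>0$. Convexity then gives $\Psi(\bar y+\bar e)-\Psi(\bar y)\ge\ell-D/s-Cs$. By (11),
$$\lambda\cdot(G(\tilde u)-G(u))\ge-D-D/s-Cs.$$
Optimize in $s$ and use (14) with $\kappa=\mathbf G(\tilde u)$. ∎

The functional $\Psi$ is convex in the jointly convex setting of [1, Theorem 4.2]. It is also convex, for any $U$, when $\lambda\cdot H$ is a convex function of $y$ plus an arbitrary function of $w$.

## 5. Sharpness of the Necessary Conditions

Let $\Omega=(0,1)^d$, $T=1$, $y^0=0$ and $a(y,v)=(\nabla y,\nabla v)$. Divide $\Omega$ into equal cubes, and each cube into $d!$ simplices in the standard way. All blocks then have volume $\nu$. Let $h$ and $\tau$ be small. The data below depend on the mesh, but satisfy (A1)–(A3) with fixed $L$ and $M$, so the constants of Theorem 4.1 are uniform over them.

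Testing (1) with $\bar y_j$ shows that the state with source $F$ satisfies
$$\int_QF\bar y\ge\|\nabla\bar y\|_Q^2+(\theta-\tfrac12)\sum_j\|y_{j+1}-y_j\|^2.\tag{19}$$

**Theorem 5.1:**

(a) For each integer $1\le k\le c/\nu$ there are a problem with $U=[0,1]$ and one equality constraint, and an optimal control for it, with the following property. For every unit $\lambda$ with $\lambda_0\ge0$, at least $k$ blocks have $\delta_b\ge c/k$. If $k\nu\ge\max(h^2,\tau)^{(d+2)/2}$, these blocks also have $\delta_b\ge c\,\nu^{1/2}(k\nu)^{-d/(2d+4)}$.

(b) For $d=3$ there is a problem with $U=\{-1,1\}$ and $m=0$ whose optimal controls satisfy the following. If $\tau\ge h^2$, then $\delta\ge ch^2$ on a set of volume at least $c$. If $\tau<h^2$, then $\int_Q\delta\ge c(2\theta-1)\tau$.

**Proof:** (a) Let $A,B$ be disjoint unions of $k$ blocks each, and let $0<\varepsilon\le1$. Take $K=\{0\}$ and
$$f=1_Bw,\qquad g_0=2w(1-w)+1_B(wy-\varepsilon w),\qquad g_1=(1_A-(1+\varepsilon)1_B)w.$$
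At $u=0$ the state and the adjoints vanish. The difference $\lambda\cdot(H^b(1)-H^b(0))$ equals $\lambda_1$ on $A$ and $-\varepsilon\lambda_0-(1+\varepsilon)\lambda_1$ on $B$. If $|\lambda_1|\ge\varepsilon/4$, one of these is at most $-\varepsilon/4$. Otherwise $\lambda_0\ge3/4$, and the second is at most $-\varepsilon/4$. So $k$ blocks have defect at least $\varepsilon/4$. It remains to choose $\varepsilon$ so that $u=0$ is optimal.

Let $\tilde u$ be admissible, with state $y$, and put $s=\int_B\tilde u$. Then $\int_A\tilde u-\int_B\tilde u=\varepsilon s$. Since $2w(1-w)\ge\operatorname{dist}(w,\mathbb Z)$ on $[0,1]$, (19) gives
$$G_0(\tilde u)\ge\operatorname{dist}(\varepsilon s,\nu\mathbb Z)+\|\nabla\bar y\|_Q^2-\varepsilon s.\tag{20}$$
This is nonnegative if $\varepsilon s\le\nu/2$. As $s\le k\nu$, the choice $\varepsilon=1/(2k)$ always works.

Now let $k\nu\ge\max(h^2,\tau)^{(d+2)/2}$ and $r=C_0(k\nu)^{1/(d+2)}$. For large $C_0$ and small $c$, we have $4r\le1$ and can place $B$ inside $(r,2r)^d\times(0,r^2)$. Choose $\psi\in V_h$ supported in $[0,4r]^d$, equal to one on the simplices underlying $B$, with $0\le\psi\le1$ and $|\nabla\psi|\le C/r$. Let $\chi$ equal one on $[0,r^2]$, vanish beyond $2r^2$, and be affine in between.

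Put $z_j=\chi(j\tau)\psi$, test the state equation with $\bar z_j$, and use (10). This gives
$$s=\sum_j\big[\tau a(\bar y_j,\bar z_j)-(z_{j+1}-z_j,\bar y_j)\big].$$
Since $\bar y_j$ vanishes on $\{x_1=0\}$, its $L^2$ norm on $(0,4r)^d$ is at most $4r\|\nabla\bar y_j\|$. Hence
$$s\le Cr^{d/2-1}\,\tau\sum_{j\tau\le2r^2}\|\nabla\bar y_j\|\le Cr^{d/2}\|\nabla\bar y\|_Q.$$
If $\varepsilon s>\nu/2$, it follows that $\|\nabla\bar y\|_Q^2\ge c\nu s/(\varepsilon r^d)$. Thus the right side of (20) is also nonnegative for $\varepsilon=c'(\nu/r^d)^{1/2}$, with $c'$ small. Take the larger of the two values of $\varepsilon$.

(b) Choose at least $ch^{-3}$ nonoverlapping boxes of $4\times2\times2$ cubes. Let $\varphi_i,\varphi_i'$ be the nodal basis functions at the centres of the two cubic halves of the $i$-th box. Let $S_i$ be a simplex in the support of $\varphi_i$, and let $B$ be the union of the blocks $S_i\times I_j$ with $j$ odd. Take $f=1_Bw$ and $g_0=1_Bwy$. Lemma 2.3 gives (A3).

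The state and the adjoint both have source $F=1_Bu$. By (10), $\int_QF\bar z=\int_QF\bar y=G_0(u)$. Comparing $u_b$ with $-u_b$ gives
$$\int_Q\delta\ge2\int_QF(\bar z+\bar y)=4G_0(u).$$
For odd $j$, put $\psi=\sum_iu_{S_i\times I_j}(\varphi_i-\varphi_i')$. Then $(F_j,\psi)\ge c$, $\|\psi\|\le1$ and $\|\nabla\psi\|\le C/h$. Since $\psi$ has mean zero on each box, $|(v,\psi)|\le Ch\|\nabla v\|$ for $v\in V$.

Let $\tau\ge h^2$. Add the state equations for $j$ and $j-1$ with weights $\theta$ and $1-\theta$. As $F_{j-1}=0$,
$$c\le\tau^{-1}(\bar y_j-\bar y_{j-1},\psi)+a(\theta\bar y_j+(1-\theta)\bar y_{j-1},\psi)\le Ch^{-1}(\|\nabla\bar y_j\|+\|\nabla\bar y_{j-1}\|).$$
By (19), $G_0(u)\ge ch^2$, so $\int_Q\delta\ge ch^2$. For optimal $u$, Theorem 4.2 gives $\delta\le Ch^2$ everywhere. The first assertion follows.

If $\tau<h^2$, the equation for $j$ alone gives $c\le\tau^{-1}\|y_{j+1}-y_j\|+Ch^{-1}\|\nabla\bar y_j\|$. Then (19) gives $G_0(u)\ge c(2\theta-1)\tau$. ∎

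**Corollary 5.1:** In the uniform sense described above, the following hold for small $h,\tau$.

1. The bound (17) has the best possible order if $d\le2$, or if $d=3$ and $\tau\ge h^2$.
2. If $d\le3$ and $h^2\le\tau\le h^{2d/(d+2)}$, the bound (15) has the best possible order for every size $|E|=k\nu\le c$.

**Proof:** For the first statement, use (a) with $k=\lfloor c/\nu\rfloor$, together with (b).

For the second, note that if $k\nu<\tau^{(d+2)/2}$, then $k\le1/\tau$. The third term in (15) is then at most $(\tau/k)^{1/2}\le1/k$. So (a) attains the sum of the last two terms for every $k$. The term $\omega$ is dominated by the third term if $d\le2$, and is attained by (b) if $d=3$. ∎

For $d=3$, $\tau<h^2$ and fixed $\theta>1/2$, our upper and lower bounds for $\int_Q\delta$ differ by at most a factor $C\log(1+h^2/\tau)$. We do not know whether this factor is needed.

**Remark 5.1:** In case (ii) of Theorem 4.1, the length $C_*\nu$ cannot be replaced by $o(\nu)$. Take $U=\{0,1\}$, $f=0$, $g_0=-1_Bw$, and $g_1$ as in (a) with $\varepsilon=1/(2k)$. If $0\in K\subset[-\nu/(4k),\nu/(4k)]$, every admissible control vanishes on $A\cup B$, so $u=0$ is optimal. As in (a), every unit multiplier with $\lambda_0\ge0$ has defect at least $1/4$ on $k$ blocks. This violates (15) as $k\to\infty$ and $\nu\to0$.

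**Remark 5.2:** Take $U=[0,1]$, $f=0$, $g_0=w(1-w)$ and $g_1=w$, with the constraint $G_1=(\lfloor1/(2\nu)\rfloor+\frac14)\nu$. By strict concavity, an optimal control equals $1/4$ on one block and $0$ or $1$ on all others. The linearized principle of [1] on that one block forces $\lambda=(2,-1)/\sqrt5$. For this multiplier the defect is $1/\sqrt5$ on about half of $Q$, so Theorem 4.1 requires a different one. Moreover, the three values $0$, $3\lambda_0/16+\lambda_1/4$ and $\lambda_1$ taken by $\lambda\cdot H^b(u_b)$ have a spread bounded below on the unit circle. Hence, for every multiplier, some block has a defect of order one.
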